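# The Sharp Concentration Bound for Bandlimited Functions on Sets of Given Nyquist Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a set occupy at most a fraction $\rho$ of every interval of length $1/\Omega$. We show that a function bandlimited to $[-\pi\Omega,\pi\Omega]$ has at most the fraction $\rho+\pi^{-1}\sin\pi\rho$ of its energy on that set, and that this is best possible for every $\rho\in[0,1]$. The large sieve gives $2\rho$. As consequences we obtain the best constant in the $L_2$ Logvinenko–Sereda inequality for windows of length $1/\Omega$, and the exact Lipschitz constant for recovering a signal whose support has density at most $l<1/2$ when its low frequencies are missing. We also prove a sharp analog in $L_p$ for $1<p<2$. For shorter windows and for discrete time we give bounds which are not claimed to be sharp.

**Key Words and Phrases.** Nyquist Density. Large Sieve. Logvinenko–Sereda Inequality. Stable Recovery. Backward Heat Flow. Maximum Principle.

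## 1 Introduction

A reflection seismogram says almost nothing directly about the lowest frequencies of the reflectivity that produced it. They can still be recovered if the reflectivity is sparse, because a function made only of low frequencies cannot live on a thin set. The effect of noise on the recovery depends on how nearly it can.

Let $W=[-\pi\Omega,\pi\Omega]$ be the missing band. Let $B_p(\pi\Omega)$ be the space of $L_p$ functions with spectrum in $W$. For a measurable set $T$ put

$$\lambda_0(T,\Omega)^2=\sup_{0\ne f\in B_2(\pi\Omega)}\frac{\int_T|f|^2}{\int|f|^2},\qquad \rho(T,\Omega)=\Omega\,\sup_t\big|T\cap[t,t+1/\Omega]\big| .$$

The second quantity is the *Nyquist density* of $T$.

*Donoho and Stark* [7, Theorem 2] used the large sieve to prove $\lambda_0^2\le(2+1/c)\,\rho(T,c\Omega)$, and deduced stable recovery for supports of Nyquist density below $1/6$. *Donoho and Logan* [6] lowered the coefficient to $1+1/c$, which raises $1/6$ to $1/4$. The extremal problem behind their method was solved in general by *Littmann* [13]. For $c=1$ the outcome is $\lambda_0^2\le2\rho$, which is empty once $\rho\ge1/2$.

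Donoho and Stark expected that any bound $\rho<1$ should keep $\lambda_0$ uniformly away from $1$. This follows from the theorem of *Logvinenko and Sereda* [14]. The version of *Kovrijkine* [12] gives $1-\lambda_0^2\ge((1-\rho)/C)^C$, with an unspecified absolute constant $C$. *Gagnaire* [8] has an explicit lower bound for $1-\lambda_0^2$ when $c>1$, but it vanishes at $c=1$. *Reznikov* [15] computed exact constants for two special families of sets. When the total measure $|T|$ is prescribed instead of the density, *Abreu and Speckbacher* [1] have shown that intervals are extremal; see [9] for $L_p$.

In section 2 we solve the extremal problem for the Nyquist density. *For every $\rho\in[0,1]$,*

$$\sup\{\lambda_0(T,\Omega)^2:\ \rho(T,\Omega)\le\rho\}=\rho+\frac{\sin\pi\rho}{\pi}. \tag{1}$$

Equivalently, if $E$ fills at least a fraction $\gamma$ of every interval of length $1/\Omega$, then

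$$\int_E|f|^2\ \ge\ \Big(\gamma-\frac{\sin\pi\gamma}{\pi}\Big)\int|f|^2,\qquad f\in B_2(\pi\Omega), \tag{2}$$

and this constant is best possible. The same proof improves the large sieve bound for every $c>1$. From (1) we obtain the exact Lipschitz constant of the recovery problem at each density below $1/2$.

Section 3 proves the analog of (1) in $L_p$ for $1<p<2$. Section 4 treats discrete time. Section 5 describes what remains open, including windows longer than $1/\Omega$.

Our proof does not use the large sieve. We reduce to functions with only real zeros, cut them at the zeros, fold each piece onto a circle, and rearrange. Under the backward heat flow the result satisfies a parabolic inequality, to which we apply the maximum principle.

Several ingredients have precedents. Adding the rearrangements of the separate humps of a function is the idea of Korneichuk's $\Sigma$-rearrangement [11]. Parabolic comparison of rearrangements goes back to Bandle [2]. The behavior of real zeros under the backward heat flow is known from de Bruijn [4] and Csordas, Smith and Varga [5]. Wirtinger's inequality was used in sampling theory by Gröchenig [10].

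## 2 Concentration in $L_2$ Norm

For $0\le r\le1$ define

$$\psi(r)=r+\frac{\sin\pi r}{\pi}=2\int_0^r\cos^2\frac{\pi s}{2}\,ds .$$

This function is increasing and strictly concave, with $\psi(0)=0$ and $\psi(1)=1$. It satisfies

$$\psi''(r)+\pi\tan\frac{\pi r}{2}\,\psi'(r)=0,\qquad 0\le r<1. \tag{3}$$

By rescaling time, we may take $\Omega=1$ in all proofs.

We begin with periodic sets. A set of period exactly $1$ has $\lambda_0^2=\rho$ [7, Theorem 1]. A slightly longer period allows much more concentration.

**Theorem 1** *Let $0\le\rho\le1<\alpha$ and $T_\alpha=\alpha\mathbf Z+[-\rho/2,\rho/2]$. Then $\rho(T_\alpha,1)=\rho$ and $\lambda_0(T_\alpha,1)^2\ge\psi(\rho/\alpha)$.*

**Proof.** Every interval of length $\alpha$ meets $T_\alpha$ in measure $\rho$, and so does $[-1/2,1/2]$. This gives the density.

Fix a nonzero Schwartz function $g\in B_2(\pi)$. For $0<\epsilon\le1-1/\alpha$, the function $f_\epsilon(t)=g(\epsilon t)\cos(\pi t/\alpha)$ lies in $B_2(\pi)$. If $w$ is bounded and periodic, then as $\epsilon\to0$ the quantity $\epsilon\int|g(\epsilon t)|^2w(t)\,dt$ tends to $\|g\|_2^2$ times the mean of $w$. Hence

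$$\frac{\int_{T_\alpha}|f_\epsilon|^2}{\int|f_\epsilon|^2}\ \to\ \frac2\alpha\int_{-\rho/2}^{\rho/2}\cos^2\frac{\pi t}{\alpha}\,dt=\psi(\rho/\alpha).\qquad\square$$

The main result says that no set exceeds the limit of these examples.

**Theorem 2** *Let $T$ be measurable and $c\ge1$. Then*

$$\lambda_0(T,\Omega)^2\le\frac{\psi\big(\rho(T,c\Omega)/c\big)}{\psi(1/c)}. \tag{4}$$

*In particular $\lambda_0(T,\Omega)^2\le\psi(\rho(T,\Omega))$.*

Together with Theorem 1 and $\alpha\downarrow1$, this gives (1). We derive Theorem 2 from a statement about trigonometric polynomials.

**Theorem 3** *Let $n\ge1$ be an integer, $L\ge n$, $0<\delta\le1$ and $0\le m\le\delta$. Suppose that $T=T+L$, and that $|T\cap I|\le m$ for every interval $I$ of length $\delta$. Then every $q(t)=\sum_{k=0}^na_ke^{2\pi ikt/L}$ satisfies*

$$\int_{T\cap[0,L]}|q|^2\le\frac{\psi(m)}{\psi(\delta)}\int_0^L|q|^2. \tag{5}$$

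**Proof of Theorem 2.** Put $\delta=1/c$ and $m=\rho(T,c)/c$. By monotone convergence we may assume $T$ is bounded. We may also assume that $f\in B_2(\pi)$ is a Schwartz function. Indeed, $f$ is the limit of $f((1-\epsilon)t)g(\epsilon t)$, with $g$ as above and $g(0)=1$.

For a large odd integer $L$, put $f_L(t)=\sum_kf(t+kL)$. By Poisson summation, $f_L$ has only the frequencies $2\pi k/L$ with $|k|\le(L-1)/2$. An interval of length $\delta$ meets at most one of the sets $T+kL$. So (5), with $n=L-1$, applies to $|f_L|$ and $T+L\mathbf Z$. Since $\int_{-L/2}^{L/2}|f_L-f|^2\to0$, (4) follows. $\square$

**Proof of Theorem 3.** We may assume $L>n$. To obtain the case $L=n$, dilate time by $1+\epsilon$, replace $m$ by $\min(\delta,(1+\epsilon)m)$, and let $\epsilon\to0$.

*Step 1. Reduction to real zeros.* We use a standard averaging device; compare [9, Proposition 2.2]. Write $q(t)=Q(e^{2\pi it/L})$. After a small perturbation, $Q$ has no zeros on the unit circle. Replacing each factor $z-z_0$ with $|z_0|<1$ by $1-\bar z_0z$ does not change $|q|$. So we may assume $Q$ has no zeros in the closed unit disk.

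Put $Q^*(z)=z^n\overline{Q(1/\bar z)}$. Then $Q^*/Q$ is a Blaschke product of degree $n$. Hence, for $|\zeta|=1$, the polynomial $Q+\zeta Q^*$ has $n$ distinct zeros on the circle. On the circle, the average of $|Q+\zeta Q^*|^2$ over $\zeta$ is $2|Q|^2$. It is therefore enough to prove (5) with $q$ replaced by a real function

$$f(t)=C\prod_{j=1}^n\sin\frac{\pi(t-t_j)}{L},\qquad t_1<\dots<t_n<t_{n+1}=t_1+L, \tag{6}$$

normalized by $\int_0^Lf^2=1$.

*Step 2. The flow.* Write $f=\sum_{k=0}^nb_ke^{i\xi_kt}$, where $\xi_k=\pi(2k-n)/L$. Then $|\xi_k|\le\sigma$, where $\sigma=\pi n/L<\pi$. Fix $\omega$ with $\sigma<\omega<\pi$. For $\tau\ge0$ define the real function

$$u(\tau,t)=\sum_kb_k\,e^{(\xi_k^2-\omega^2)\tau}e^{i\xi_kt},\qquad\text{so that}\qquad u_\tau=-u_{tt}-\omega^2u. \tag{7}$$

By Lemma 4 below, $u(\tau,\cdot)$ keeps the form (6), with simple zeros $t_j(\tau)$ that depend smoothly on $\tau$. For $1\le j\le n$ put

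$$J_j(\tau)=[t_j(\tau),t_{j+1}(\tau)],\qquad G_j=u^2\,1_{J_j},\qquad H_j(\tau,x)=\sum_{k\in\mathbf Z}G_j(\tau,x+k\delta).$$

Because $u$ vanishes at the ends of $J_j$, both $G_j$ and $H_j$ are $C^1$ in the two variables. Their first derivatives in the space variable are absolutely continuous in that variable. Regard $H_j$ as a function on the circle $\mathbf R/\delta\mathbf Z$, and define

$$A(\tau,r)=\sum_{j=1}^n\ \max_{|S|=r}\int_SH_j(\tau,x)\,dx,\qquad0\le r\le\delta,$$

where $S$ ranges over measurable subsets of that circle. The function $A$ is continuous, and by Parseval's relation

$$0=A(\tau,0)\le A(\tau,r)\le A(\tau,\delta)=\int_0^Lu^2\,dt\le e^{-2(\omega^2-\sigma^2)\tau}. \tag{8}$$

By (6), $\log|f|$ is concave between consecutive zeros, so each $G_j(0,\cdot)$ is unimodal. Lemma 5 below then gives $\int_{T\cap[0,L]}f^2\le A(0,m)$. It remains to prove that

$$A(\tau,r)\le\psi(r)/\psi(\delta)\qquad\text{for all }\tau\ge0,\ 0\le r\le\delta. \tag{9}$$

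Suppose not. By (8), $A-\psi/\psi(\delta)$ attains a positive maximum at a point $(\tau_0,r_0)$ with $\tau_0\ge0$ and $0<r_0<\delta$.

*Step 3. A differentiable function touching $A$ from below.* The circle splits into finitely many arcs, on each of which $H_j(\tau_0,\cdot)$ is a trigonometric polynomial. Its level sets are therefore finite unions of points and arcs. So there are a level $y_j\ge0$ and a set $S_j$ of measure $r_0$ such that:

- $S_j$ is a union of $\nu_j\ge1$ disjoint closed arcs $[x_-,x_+]$ of positive length;
- $H_j\ge y_j$ on $S_j$, and $H_j\le y_j$ off $S_j$.

The set $S_j$ attains the maximum in the definition of $A(\tau_0,r_0)$. At the ends of each arc we have $H_j(x_\pm)=y_j$ and $H_j'(x_-)\ge0\ge H_j'(x_+)$, where the prime denotes $\partial/\partial x$. Put

$$D_j=\sum_{\text{arcs of }S_j}\big(H_j'(x_-)-H_j'(x_+)\big)\ \ge0 .$$

For $r$ near $r_0$, form $S_j(r)$ by moving every endpoint of $S_j$ outward by $(r-r_0)/(2\nu_j)$. Then $|S_j(r)|=r$. The function

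$$\Phi(\tau,r)=\sum_j\int_{S_j(r)}H_j(\tau,x)\,dx$$

satisfies $\Phi\le A$, with equality at $(\tau_0,r_0)$. It is $C^1$ in $\tau$ and $C^2$ in $r$. At $(\tau_0,r_0)$,

$$\Phi_r=\sum_jy_j,\qquad \Phi_{rr}=-\sum_j\frac{D_j}{4\nu_j^2}\ \ge\ -\frac14\sum_jD_j. \tag{10}$$

*Step 4. The parabolic inequality.* Let $\tilde S_j\subset\mathbf R$ be the periodic lift of $S_j$. By (7),

$$(u^2)_\tau=-(u^2)_{tt}+2u_t^2-2\omega^2u^2 .$$

Integrate over $\tilde S_j\cap J_j$. The ends of $J_j$ contribute nothing, since $u^2$ and $(u^2)_t$ vanish there. So at $(\tau_0,r_0)$,

$$\Phi_\tau=\sum_jD_j+2\sum_j\int_{\tilde S_j\cap J_j}(u_t^2-\pi^2u^2)\,dt+2(\pi^2-\omega^2)\Phi. \tag{11}$$

We need Wirtinger's inequality with boundary terms. If $h$ is real and Lipschitz on an interval $[x_-,x_+]$ of length $\ell<1$, then

$$\int_{x_-}^{x_+}(h'^2-\pi^2h^2)\ \ge\ -\pi\tan\frac{\pi\ell}{2}\,\big(h(x_-)^2+h(x_+)^2\big). \tag{12}$$

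To see this, let $\bar x$ be the midpoint and put $w(t)=\pi\tan\pi(t-\bar x)$, so that $w'=\pi^2+w^2$. Expand $\int(h'+wh)^2\ge0$ and integrate the cross term by parts.

Apply (12) to $h=u\,1_{J_j}$ on every component of $\tilde S_j$, and add. The boundary values from all lifts of one arc sum to $H_j(x_-)+H_j(x_+)=2y_j$. The lengths of the arcs sum to $r_0<1$, and the tangent is superadditive on $[0,\pi/2)$. Therefore

$$\int_{\tilde S_j\cap J_j}(u_t^2-\pi^2u^2)\,dt\ \ge\ -2\pi y_j\tan\frac{\pi r_0}{2}.$$

With (10) and (11), this gives

$$\Phi_\tau+4\Big(\Phi_{rr}+\pi\tan\frac{\pi r_0}{2}\,\Phi_r\Big)\ \ge\ 2(\pi^2-\omega^2)\Phi\ >0. \tag{13}$$

But $\Phi-\psi/\psi(\delta)$ has a local maximum at $(\tau_0,r_0)$ relative to $\tau\ge0$. At that point, therefore,

$$\Phi_\tau\le0,\qquad\Phi_r=\psi'(r_0)/\psi(\delta),\qquad\Phi_{rr}\le\psi''(r_0)/\psi(\delta).$$

By (3), the left side of (13) is at most $0$. This contradiction proves (9). $\square$

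We now supply the two lemmas.

**Lemma 4** *For every $\tau\ge0$, the function $u(\tau,\cdot)$ in (7) has exactly $n$ zeros modulo $L$. They are simple and depend smoothly on $\tau$.*

**Proof.** Up to a unimodular factor, $u(\tau,\cdot)$ is a nonzero polynomial of degree at most $n$ in $e^{2\pi it/L}$. So whenever it has $n$ distinct real zeros modulo $L$, they are simple and it has the form (6).

By the implicit function theorem, this holds on a maximal interval $[0,\tau^*)$, with smooth zeros. On that interval

$$\frac{dt_j}{d\tau}=\frac{u_{tt}}{u_t}(\tau,t_j)=\frac{2\pi}{L}\sum_{i\ne j}\cot\frac{\pi(t_j-t_i)}{L}=2\frac{\partial V}{\partial t_j},\qquad V=\sum_{1\le i<j\le n}\log\sin\frac{\pi(t_j-t_i)}{L}.$$

Thus $V$ is nondecreasing in $\tau$. Its terms are all nonpositive, so each stays at or above the initial value of $V$. The zeros therefore remain uniformly separated modulo $L$ and have bounded speed. If $\tau^*$ were finite, they would converge to $n$ distinct zeros of $u(\tau^*,\cdot)$, contradicting maximality. $\square$

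The next lemma says that a periodic set is extremal for a single hump.

**Lemma 5** *Let $G\ge0$ be continuous with compact support, nondecreasing to the left of a point $t^*$ and nonincreasing to its right. Put $H(x)=\sum_kG(x+k\delta)$. If $|T\cap I|\le m\le\delta$ for every interval $I$ of length $\delta$, then*

$$\int_TG\ \le\ \max\Big\{\int_SH:\ S\subset\mathbf R/\delta\mathbf Z,\ |S|=m\Big\}.$$

**Proof.** Choose $y\ge\min H$ with $|\{H>y\}|\le m\le|\{H\ge y\}|$ on the circle. The maximum in question equals $my+\int_0^\delta(H-y)_+$. Let $x_0\in[t^*-\delta,t^*]$ be a minimum point of $H$, and define

$$\Gamma(t)=\begin{cases}\sum_{k\ge0}G(t-k\delta),&t<x_0,\\[2pt] y-\sum_{k\ge1}G(t+k\delta),&t\ge x_0.\end{cases}$$

By unimodality, $\Gamma$ is nondecreasing on each side of $x_0$. Its jump at $x_0$ is $y-H(x_0)\ge0$. So $d\Gamma$ is a positive measure of total mass $y$. Checking the three ranges of $t$ shows that

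$$G(t)=\Gamma(t)-\Gamma(t-\delta)+\big(H(t)-y\big)\,1_{[x_0,x_0+\delta)}(t).$$

Integrating over $T$ and using Fubini's theorem,

$$\int_TG\le\int\big|T\cap[s,s+\delta)\big|\,d\Gamma(s)+\int_0^\delta(H-y)_+\le my+\int_0^\delta(H-y)_+ .\qquad\square$$

We return to signal recovery. Let $P_W$ be the bandlimiting projection. Let $\mathcal S_l$ be the class of $L_2$ signals that vanish off some set $T$, not known in advance, with $\rho(T,\Omega)\le l$. We observe $d=(I-P_W)s+e$, where $s\in\mathcal S_l$ and $\|e\|\le\epsilon$.

**Corollary 6** *Let $0<l<1/2$ and $C(l)=(1-\psi(2l))^{-1/2}$. Then $C(l)$ is the smallest constant for which*

$$\|s_1-s_2\|\le C(l)\,\|(I-P_W)(s_1-s_2)\|\qquad\text{for all }s_1,s_2\in\mathcal S_l .$$

*Every $\tilde s\in\mathcal S_l$ with $\|d-(I-P_W)\tilde s\|\le\epsilon$ satisfies $\|s-\tilde s\|\le2C(l)\epsilon$. No recovery method has worst-case error below $C(l)\epsilon$. For $l\ge1/2$, even noiseless data do not determine every $s\in\mathcal S_l$.*

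**Proof.** For a set $U$, the supremum of $\|P_Wh\|/\|h\|$ over functions $h$ vanishing off $U$ is $\lambda_0(U,\Omega)$, by taking adjoints. The difference $h=s_1-s_2$ vanishes off a set of density at most $2l$. So Theorem 2 gives

$$\|(I-P_W)h\|^2\ge(1-\psi(2l))\|h\|^2 .$$

This is the stated inequality, and the bound on $\|s-\tilde s\|$ follows from it.

Now take $U=T_\alpha$ from Theorem 1, with $\rho=2l$. Halving each of its intervals splits $U$ into two sets of density $l$. So every $h\in L_2$ vanishing off $U$ is a difference $s_1-s_2$ of members of $\mathcal S_l$. Letting $\alpha\downarrow1$ shows that $C(l)$ cannot be lowered.

Scale a nearly extremal $h$ so that $\|(I-P_W)h\|=2\epsilon$. The data $(I-P_W)(s_1+s_2)/2$ could then come from either signal, and any method errs by at least $\|h\|/2$ on one of them.

Finally, the line is the union of two periodic sets of density $1/2$. So every bandlimited $h$ is a difference of two members of $\mathcal S_{1/2}$, and these give the same noiseless data. $\square$

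At the limits $l=1/6$ and $l=1/4$ of [7] and [6], the constants are $C(l)\approx1.60$ and $C(l)\approx2.35$. As $l\uparrow1/2$, we have $C(l)\sim(\sqrt6/\pi)(1-2l)^{-3/2}$.

We close the section by comparing (4) with earlier bounds for short windows. Write $\delta=1/c$ and $\rho=\rho(T,c\Omega)>0$. With the optimal majorant, the method of [6, 13] gives $\lambda_0^2\le2\rho\delta/\psi(\delta)$. This is the tangent to (4) at $\rho=0$, so (4) is strictly smaller.

By concavity of $\psi$, (4) also implies $1-\lambda_0^2\ge(1-\rho)\cos^2(\pi\delta/2)$. For sets, Corollary 3.7 of [8] has the same form, with $\cos(\pi\delta/2)$ replaced by a number no larger than $\min(1-0.9\delta,\,1.2(1-\delta))$. This is smaller than the cosine for $0<\delta<1$.

## 3 Concentration in $L_p$ Norm

Bounds in $L_p$ that are linear in the density appear in [3]. For $1<p<2$ our method gives the exact answer at the Nyquist scale. Put $\psi_p(r)=\int_0^r\cos^p(\pi s/2)\,ds$.

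**Theorem 7** *Let $1<p<2$ and $c\ge1$, let $T$ be measurable, and let $f\in B_p(\pi\Omega)$. Then*

$$\int_T|f|^p\le\frac{\psi_p\big(\rho(T,c\Omega)/c\big)}{\psi_p(1/c)}\int|f|^p. \tag{14}$$

*For $c=1$ the constant is best possible at every density.*

**Proof.** The functions $f_\epsilon$ of Theorem 1 have $L_p$ concentration on $T_\alpha$ tending to $\psi_p(\rho/\alpha)/\psi_p(1)$. This proves the last assertion.

The passage to the circle and Step 1 hold in $L_p$, because the average of $|Q+\zeta Q^*|^p$ over $\zeta$ is a constant multiple of $|Q|^p$. So let $f$ be as in (6), with $L>n$ and $\int_0^L|f|^p=1$. Define $u$, $H_j$ and $A$ as before, now with $G_j=|u|^p1_{J_j}$. Since $p>1$ and the zeros are simple, $G_j$ is $C^1$ and $\partial_tG_j$ is absolutely continuous. By Lemma 5, it suffices to prove $A\le\psi_p/\psi_p(\delta)$.

The $L_p$ form of Bernstein's inequality [16, Chapter X] gives $\|u_{tt}\|_p\le\sigma^2\|u\|_p$ over a period. With (7) and Hölder's inequality, it shows that $\int_0^L|u|^p$ decreases in $\tau$. Hence $A(\tau,\delta)\le1$. Also, by (7), $A(\tau,r)\le C'r\,e^{-p(\omega^2-\sigma^2)\tau}$ for some constant $C'$.

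Choose $0<\eta<1$ so small that

$$\eta(2-p)\pi^2<p(\pi^2-\omega^2), \tag{15}$$

and put $\beta=\psi_p^{\,1-\eta}$. We show that $A\le\beta/\beta(\delta)$. The theorem then follows as $\eta\to0$.

Suppose instead that $\Theta=\sup_{r>0,\,\tau\ge0} A/\beta$ exceeds $1/\beta(\delta)$. By the two bounds on $A$, the supremum is attained at a point $(\tau_0,r_0)$ with $0<r_0<\delta$.

On either side of any point $x_0$, the function $H_j(\tau_0,\cdot)$ has locally the form $g_1(x)+|x-x_0|^pg_2(x)$, with $g_1,g_2$ analytic at $x_0$. As $p$ is not an integer, its level sets are again finite unions of points and arcs. So Step 3 applies, and (10) holds. At $(\tau_0,r_0)$,

$$\Phi=\Theta\beta,\qquad\Phi_r=\Theta\beta',\qquad\Phi_{rr}\le\Theta\beta'',\qquad\Phi_\tau\le0. \tag{16}$$

Inside $J_j$, the function $G=G_j$ satisfies $G_\tau=-G_{tt}+\frac{p-1}{p}\,G_t^2/G-p\omega^2G$. Therefore

$$\Phi_\tau\ge-4\Phi_{rr}+\frac{p-1}{p}\,X-p\omega^2\Phi,\qquad X=\sum_j\int_{\tilde S_j\cap J_j}\frac{(\partial_tG_j)^2}{G_j}\,dt. \tag{17}$$

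To bound $X$, put $v(s)=\tan^2(\pi s/2)$. Consider a component $[x_-,x_+]$ of $\tilde S_j$, with midpoint $\bar x$ and length $\theta r_0$, where $0<\theta\le1$. On it let

$$w(t)=\theta p\pi\tan\frac{\pi(t-\bar x)}{\theta},\qquad\text{so that}\qquad 2w'-w^2\ge2p\pi^2+p(2-p)\pi^2\,v\Big(\frac{2|t-\bar x|}{\theta}\Big).$$

Integrate $G_t^2/G\ge-2wG_t-w^2G$ by parts, taking all terms to be zero off $J_j$. This gives

$$\int_{x_-}^{x_+}\frac{G_t^2}{G}\ge-2\theta p\pi\tan\frac{\pi r_0}{2}\,\big(G(x_-)+G(x_+)\big)+\int_{x_-}^{x_+}(2w'-w^2)\,G .$$

Next write $v(2|t-\bar x|/\theta)=\int_0^{r_0}1_{\{|t-\bar x|>\theta s/2\}}\,dv(s)$. For each $j$, the numbers $\theta$ belonging to the arcs of $S_j$ sum to $1$. So the subarcs $|x-\bar x|\le\theta s/2$ have total length $s$. The integrals of the $H_j$ over what remains of the $S_j$ therefore sum to at least

$$A(\tau_0,r_0)-A(\tau_0,s)\ \ge\ \Theta\big(\beta(r_0)-\beta(s)\big).$$

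Since $p<2$, summing over all components yields

$$X\ge-4p\pi\tan\frac{\pi r_0}{2}\,\Phi_r+2p\pi^2\Phi+p(2-p)\pi^2\,\Theta\int_0^{r_0}\big(\beta(r_0)-\beta(s)\big)\,dv(s). \tag{18}$$

Define the linear operator

$$\mathcal Dg(r)=4g''(r)+4(p-1)\pi\tan\frac{\pi r}{2}\,g'(r)+(2-p)\pi^2\Big[g(r)-(p-1)\int_0^r\big(g(r)-g(s)\big)\,dv(s)\Big].$$

Then (16), (17) and (18) combine to give

$$\mathcal D\beta(r_0)\ge p(\pi^2-\omega^2)\,\beta(r_0). \tag{19}$$

On the other hand, the integral in $\mathcal Dg$ equals $\int_0^rvg'$. Hence

$$\frac{\mathcal D\psi_p(r)}{(2-p)\pi}=-2\sin\frac{\pi r}{2}\cos^{p-1}\frac{\pi r}{2}+\pi\int_0^r\big(1-(p-1)v(s)\big)\cos^p\frac{\pi s}{2}\,ds=0,$$

as one sees by differentiating. Put $\kappa=(1-\eta)\psi_p(r_0)^{-\eta}$. By concavity of $x^{1-\eta}$, at $r_0$ we have

$$\beta=\kappa\psi_p+\eta\beta,\qquad\beta'=\kappa\psi_p',\qquad\beta''\le\kappa\psi_p'',\qquad\beta(r_0)-\beta(s)\ge\kappa\big(\psi_p(r_0)-\psi_p(s)\big).$$

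So $\mathcal D\beta(r_0)\le\eta(2-p)\pi^2\beta(r_0)$. By (15), this contradicts (19). $\square$

## 4 Discrete Time

We use the finite setting of [7, section 4.1]. Let $K$ be even, with $0<K<N$, and let

$$x_j=\sum_{|k|\le K/2}a_ke^{2\pi ikj/N}.$$

Let $T$ be an $N$-periodic set of integers. Put

$$h=K/N,\qquad\rho=h\,\sup_t\#\big(T\cap[t,t+1/h)\big).$$

**Theorem 8** *If $\rho\le1$, then*

$$\sum_{j\in T,\ 0\le j<N}|x_j|^2\le\frac{2h}{\psi(h)}\,\psi(\rho)\sum_{j=0}^{N-1}|x_j|^2. \tag{20}$$

**Proof.** We apply the deconvolution argument of [6] on each grid cell, and then use Theorem 3. Put $\xi_k=2\pi k/K$ and $f(t)=\sum a_ke^{i\xi_kt}$, so that $x_j=f(jh)$. Let $\phi(s)=\cos\pi s$ for $|s|\le h/2$, and $\phi=0$ elsewhere. For $|\xi|\le\pi$,

$$\hat\phi(\xi)=\int\phi(s)\cos\xi s\,ds\ \ge\ \int\phi^2=\psi(h)/2 .$$

Let $g(t)=\sum a_k\hat\phi(\xi_k)^{-1}e^{i\xi_kt}$. Then $f=g*\phi$, and the Cauchy–Schwarz inequality gives

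$$|x_j|^2\le\frac{\psi(h)}2\int_{jh-h/2}^{jh+h/2}|g|^2 .$$

The set $T'=hT+[-h/2,h/2)$ has period $K$, and

$$\big|T'\cap[t,t+1)\big|=\int_{-h/2}^{h/2}\#\{j\in T:\ jh+s\in[t,t+1)\}\,ds\le\rho .$$

Theorem 3, with $n=L=K$ and $\delta=1$, now bounds the left side of (20) by

$$\frac{\psi(h)}{2}\,\psi(\rho)\int_0^K|g|^2\le\frac{2K}{\psi(h)}\,\psi(\rho)\sum|a_k|^2 .$$

Since $\sum_{j=0}^{N-1}|x_j|^2=N\sum|a_k|^2$, this is (20). $\square$

The coefficient in [7, Theorem 10] is at least $(3+1/K)\rho$. A nonempty $T$ has $\rho\ge h$, so by concavity the coefficient in (20) is at most $2\rho$. It is strictly less when $\rho>h$. As the grid is refined, $2h/\psi(h)=1+O(h^2)$.

## 5 Improvements

### 5.1 Other Window Lengths

For $c>1$ we do not claim that (4) is sharp. The sets of Theorem 1, with intervals of length $\rho/c$, show that the best bound is at least $\psi(\rho/c)$. So (4) loses at most the factor $1/\psi(1/c)$, which is $1+O((c-1)^3)$ near $c=1$.

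For $c<1$ the proof fails, because (12) requires intervals of length less than $1$. When the window has length $k/\Omega$ with $k$ an integer, we conjecture that the extremal value is the largest concentration of a trigonometric polynomial with $k+1$ consecutive frequencies on an arc of relative length $\rho$. Formula (1) is the case $k=1$.

### 5.2 Larger Exponents

For $p>2$, the examples of Theorem 1 still show that no bound at $c=1$ can be smaller than $\psi_p(\rho)/\psi_p(1)$. We have not proved the matching upper bound. The factor $2-p$ changes sign, so the derivation of (18) no longer applies.
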